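# Riesz bases of periodic perceptrons with dimension-independent bounds, and the limits of orthogonality for square waves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kůrková and Sanguineti estimated Kolmogorov widths using orthogonal families of periodic perceptrons, and obtained exponentially weaker estimates from square waves than from cosines. We study how far such families can be enlarged. For bounded integer input weights, we find the largest size of an orthogonal family of square waves. For arbitrary real weights, we prove that square waves never form an orthogonal basis of $\mathcal L_2([0,1]^d)$, nor a Riesz basis whose bounds have ratio below $1.17$. With suitable biases, however, they form a Riesz basis with bounds independent of $d$.

After the constant function is added, such bases exist for every square-integrable periodic activation of mean zero whose fundamental harmonic carries more than two thirds of its energy. More than one half suffices when there are no even harmonics. They also exist for an open dense set of square-integrable periodic activations of mean zero.

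**Keywords:** periodic activation functions, square waves, Riesz bases, dilated functions, Kolmogorov width, interlacing polynomials

## 1 Introduction

The question of whether another periodic function can replace the sine in Fourier expansions goes back at least to Wintner [16]. Hedenmalm, Lindqvist and Seip [7] proved that the integer dilations of a sine series form a Riesz basis of the odd functions exactly when the associated Dirichlet series is bounded, and bounded away from zero, in the right half-plane. In particular, the coefficients with prime indices must be absolutely summable. This excludes the square wave and all but a meagre set of square-integrable functions. The extent of the failure is measured by sums of greatest common divisors (Gál [5], Aistleitner, Berkes and Seip [1]).

A related difficulty arises in comparisons of neural networks with linear approximation. Extending an argument of Barron [2], Kůrková and Sanguineti [9] bounded Kolmogorov widths from below by scaling orthogonal families of plane waves. Cosines gave them a bound of order $d^{-1}n^{-1/d}$ for characteristic functions of half-spaces. Square waves, although they are finite combinations of such functions, gave only $d^{-1}2^{-(2n)^{1/d}}$. They attributed the loss to the dyadic weights used to secure orthogonality [9, Section 6].

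For the triangle wave, whose coefficients are absolutely summable, a substitute for orthogonality is known. Daubechies, DeVore, Foucart, Hanin and Petrova [3] obtained a Riesz basis from it, and Schneider and Vybíral [14] extended this basis to $d$ variables with bounds independent of $d$.

Here we show that square waves cannot form an orthogonal basis, whatever real weights and biases are used. We then show that a suitable choice of biases produces Riesz bases with dimension-independent bounds. The sufficient condition concerns only the share of energy in the fundamental harmonic, and requires neither smoothness nor absolute summability. As a consequence, square waves give the same width estimates as cosines, up to absolute constants.

The biases are selected by the interlacing method of Marcus, Spielman and Srivastava [11], [12]. This method is known to extract frames from continuous families (Freeman and Speegle [4]). A basis allows no redundancy, so we need to control both extreme singular values of a square matrix. We do so by applying the method to an indefinite form.

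Section 2 fixes notation and states the results we use. Section 3 gives the limitations of square waves. Section 4 proves a selection theorem for matrices, which Section 5 applies to perceptrons and their widths. Section 6 is a short discussion.

## 2 Preliminaries

### 2.1 Periodic perceptrons and Riesz bases

We write $\mathcal R$, $\mathcal Z$ and $\mathcal N_+$ for the real numbers, the integers and the positive integers. We set $e(t)=e^{2\pi it}$, and $|\mathbf v|$ denotes the maximum norm of a vector. The letter $p$, when used as an index, runs over primes. The *Kolmogorov width* $d_n(Y)$ is the infimum, over $n$-dimensional subspaces $X_n$, of $\sup_{f\in Y}\|f-X_n\|_2$.

Let $\mathcal L_2^0$ be the space of real, 1-periodic, square-integrable functions of mean zero. A *perceptron* with activation $\psi$ computes $\psi(\mathbf v\cdot\mathbf x+b)$ on $[0,1]^d$. For $\psi\in\mathcal L_2^0$ with $\hat\psi(1)\ne0$, define $\rho(\psi)\ge0$ by
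$$\rho(\psi)^2=\frac{\sum_{k\ge2}|\hat\psi(k)|^2}{|\hat\psi(1)|^2}.$$
The fundamental harmonic carries the fraction $1/(1+\rho(\psi)^2)$ of the energy $\|\psi\|_2^2$.

The *Haar function* $\xi\in\mathcal L_2^0$ equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Its perceptrons are called *square waves*. We have $\hat\xi(k)=2/(\pi ik)$ for odd $k$ and $\hat\xi(k)=0$ for even $k$, so $\rho(\xi)^2=\pi^2/8-1$.

A family $\{f_\iota\}$ is a *Riesz sequence with bounds* $0<A\le B$ if
$$A\sum|c_\iota|^2\le\Big\|\sum c_\iota f_\iota\Big\|_2^2\le B\sum|c_\iota|^2$$
for all finite sums. The map $c\mapsto\sum c_\iota f_\iota$ is its *synthesis operator*. The upper inequality is equivalent to the *Bessel inequality* $\sum|\langle f_\iota,g\rangle|^2\le B\|g\|_2^2$. A complete Riesz sequence is a *Riesz basis*, and it also satisfies $\sum|\langle f_\iota,g\rangle|^2\ge A\|g\|_2^2$. For real functions, these properties are unchanged by passing to complex scalars.

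We say that $\psi\in\mathcal L_2^0$ *generates a basis* if some family $\psi(j_\iota t+b_\iota)$, with $j_\iota\in\mathcal N_+$ and $b_\iota\in\mathcal R$, is a Riesz basis of $\mathcal L_2^0$. Such a basis lifts to every dimension, as for the triangle wave in [14]. Let $W_d$ consist of the vectors in $\mathcal Z^d$ whose coordinates have greatest common divisor 1 and whose first nonzero coordinate is positive.

**Proposition 2.1** *If $\{\psi(j_\iota t+b_\iota)\}$ is a Riesz basis of $\mathcal L_2^0$ with bounds $A,B$, then the constant $1$ and the functions $\psi(j_\iota\mathbf w\cdot\mathbf x+b_\iota)$, $\mathbf w\in W_d$, form a Riesz basis of $\mathcal L_2([0,1]^d)$ with bounds $\min(A,1)$ and $\max(B,1)$.*

**Proof.** The map $g\mapsto g(\mathbf w\cdot\mathbf x)$ is an isometry of $\mathcal L_2^0$ onto the functions with spectrum in $\mathcal Z\mathbf w\setminus\{0\}$. These sets partition $\mathcal Z^d\setminus\{0\}$. ∎

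### 2.2 Interlacing

We use the following results of Marcus, Spielman and Srivastava [11], [12].

**Theorem 2.2** *Let $u_1,\dots,u_n$ be independent, finitely supported random vectors in a finite-dimensional complex Hilbert space.*

*(i) The expected characteristic polynomial of $\sum u_iu_i^*$ has only real roots. For each $k$, with positive probability the $k$-th largest eigenvalue of $\sum u_iu_i^*$ is at least the $k$-th largest root.*

*(ii) If $\sum\mathbb E\,u_iu_i^*\preceq\sigma^2\mathrm{Id}$ and $\mathbb E\|u_i\|^2\le\tau^2$ for all $i$, then with positive probability the matrix with columns $u_i$ has norm at most $\sigma+\tau$.*

Part (ii) is Theorem 1.4 of [11], after rescaling and adding short deterministic vectors to obtain equality in the first assumption.

## 3 Limits of orthogonality for square waves

### 3.1 Integer weights

The orthogonal family used in [9] has $\lfloor\log_2r\rfloor^d$ members with $|\mathbf v|\le r$. The following proposition gives the optimum for integer weights.

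**Proposition 3.1** *The largest orthogonal family of square waves with $\mathbf v\in\mathcal Z^d$, $|\mathbf v|\le r$ and arbitrary biases has*
$$1+\operatorname{card}\{\mathbf v\in\mathcal Z^d;\ 0<|\mathbf v|\le r,\ \gcd(\mathbf v)\in\{1,2,4,\dots\}\}$$
*members.*

**Proof.** The weight $0$ contributes one constant function. Since $\xi$ is odd almost everywhere, we may write every other weight as $j\mathbf w$ with $j\in\mathcal N_+$ and $\mathbf w\in W_d$. Group the waves according to $\mathbf w$ and the largest power of 2 dividing $j$. Different groups have disjoint spectra.

For two waves in one group, write $j/j'=m/m'$ with $m,m'$ odd and coprime. By Parseval's identity, their inner product is $\Delta(m'b-mb')/(mm')$, where $\Delta$ is 1-periodic and $\Delta(t)=1-4|t|$ for $|t|\le\frac12$. It vanishes exactly when $2(m'b-mb')\equiv\frac12\pmod1$.

Suppose that a group contains three orthogonal waves, and let $L=\operatorname{lcm}(j_1,j_2,j_3)$. Multiplying the congruences by the odd integers $L/\operatorname{lcm}(j_i,j_l)$ shows that the three numbers $2b_iL/j_i$ differ pairwise by $\frac12$ modulo 1. This is impossible. Two waves per group are attained by the smallest weight $2^s\mathbf w$ with biases $0$ and $\frac14$. ∎

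For $d=1$ and $r\ge1$, this number is $2\lfloor\log_2r\rfloor+3$, so dyadic weights are optimal among integers. For $d\ge2$, it is asymptotic to $(2r)^d\prod_{p>2}(1-p^{-d})$.

### 3.2 Real weights

Real weights do not lead to an orthogonal basis either. The first part of the next proof uses Landau's dimension-counting argument [10].

**Theorem 3.2** *Let $f_j=\xi(\mathbf v_j\cdot\mathbf x+b_j)$, with $\mathbf v_j\in\mathcal R^d$ and $b_j\in\mathcal R$, be a Riesz sequence in $\mathcal L_2([0,1]^d)$ with bounds $A,B$. Let $M(r)=\operatorname{card}\{j;\ |\mathbf v_j|\le r\}$.*

*(i) If $A>(\pi^2/4-2)B$, then $\limsup_{r\to\infty}M(r)/(2r)^d\le1$.*

*(ii) If the sequence is complete, then $B/A\ge\pi^2/(7\zeta(3))>1.17$.*

**Proof.** (i) Square waves with $|\mathbf v|\le r$ are uniformly bounded and have uniformly bounded variation, so they form a precompact set in $\mathcal L_2$. Hence $M(r)$ is finite.

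Fix $L>0$. Suppose that $|\omega_\nu|\to\infty$ and that each cube $\omega_\nu+[0,L]^d$ contains at least $m$ of the vectors $\pm\mathbf v_j$, counted with multiplicity. After changing signs, we obtain for large $\nu$ a family of $m$ waves with bounds $A,B$ and weights in this cube. Along a subsequence, their weights minus $\omega_\nu$ converge to points $\mathbf t_i\in[0,L]^d$, and their biases converge modulo 1 to numbers $\beta_i$.

Put $g_i=e(\mathbf t_i\cdot\mathbf x+\beta_i)$. Let $\Gamma_k$ be the Gram matrix of $g_1^k,\dots,g_m^k$, and let $G_k$ be its entrywise real part. The Gram matrices of the waves converge to
$$G=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}\frac{G_k}{k^2}.$$
Indeed, the corresponding statement for a partial Fourier sum of $\xi$ follows from the Riemann–Lebesgue lemma. The remainder is uniformly small, because $\|h(\mathbf v\cdot\mathbf x+b)\|_2^2\le2\|h\|_2^2$ for 1-periodic $h$ and $|\mathbf v|\ge1$.

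Thus $A\,\mathrm{Id}\preceq G\preceq B\,\mathrm{Id}$. All the matrices $\Gamma_k$, $\overline{\Gamma_k}$ and $G_k$ are positive semidefinite, so
$$\|\Gamma_1\|\le2\|G_1\|\le\pi^2B/4.$$
Moreover, $\|G_k\|\le\|\Gamma_k\|\le\|\Gamma_1\|$. To see the last inequality, substitute $\mathbf y=k\mathbf x$ in $\int|\sum c_ig_i^k|^2$ and split $[0,k]^d$ into unit cubes. Translations and biases change only the arguments of the $c_i$. It follows that
$$G_1\succeq\tfrac8{\pi^2}G_1\succeq\alpha\,\mathrm{Id},\qquad \alpha=A-(\pi^2/4-2)B>0.$$

Let $0<\eta<\alpha$. There is $K$, depending only on $\eta$ and $d$, such that every $e(\mathbf t\cdot\mathbf x)$ has squared distance at most $\eta$ from the span of the $e(\mathbf n\cdot\mathbf x)$ with $\mathbf n\in\mathcal Z^d$ and $|\mathbf n-\mathbf t|\le K$. The vectors $2^{-1/2}(g_i,\bar g_i)\in\mathcal L_2\oplus\mathcal L_2$ therefore have squared distance at most $\eta$ from one subspace of dimension at most $D=2(L+2K+1)^d$.

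Their Gram matrix is $G_1$, so the sum of these squared distances is at least $\alpha(m-D)$. Hence $m\le D/(1-\eta/\alpha)$. This bounds the number of vectors $\pm\mathbf v_j$ in every sufficiently distant cube of side $L$, and so
$$2M(r)\le(2r/L+1)^d\,\frac{D}{1-\eta/\alpha}+O(1).$$
Divide by $2(2r)^d$, and let $r\to\infty$, $L\to\infty$ and $\eta\to0$, in this order.

(ii) If the assumption of (i) fails, then $B/A>2$. So we may assume that for each $\eta>0$ there is $C_\eta$ with $M(r)\le(1+\eta)(2r)^d+C_\eta$ for all $r\ge0$.

Choose a real smooth function $\phi$ with compact support in $(0,1)^d$ and $\|\phi\|_2=1$. Put $\phi_\omega=\phi\,e(\omega\cdot\mathbf x)$. For $\mathbf v_j\ne0$, expanding $\xi$ and applying the Cauchy–Schwarz inequality gives
$$|\langle f_j,\phi_\omega\rangle|^2\le\sum_k|\hat\xi(k)|^2|\hat\phi(\omega-k\mathbf v_j)|\sum_l|\hat\phi(\omega-l\mathbf v_j)|.$$
Since $\hat\phi$ decreases rapidly and $(1+|\mathbf y|)(1+|\mathbf y-l\mathbf v|)\ge|l\mathbf v|$,
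$$|\hat\phi(\mathbf y)|\sum_{l\ne0}|\hat\phi(\mathbf y-l\mathbf v)|\le C|\mathbf v|^{-2}(1+|\mathbf y|)^{-2d-1}.$$
Set $h(\mathbf y)=|\hat\phi(\mathbf y)|^2+\eta(1+|\mathbf y|)^{-2d-1}$. For all but finitely many $j$, we obtain
$$|\langle f_j,\phi_\omega\rangle|^2\le\sum_k|\hat\xi(k)|^2h(\omega-k\mathbf v_j).$$

Now integrate $A\le\sum_j|\langle f_j,\phi_\omega\rangle|^2$ over $|\omega|\le r$. By Plancherel's theorem, each exceptional $j$ contributes at most 1. Therefore
$$A(2r)^d\le O(1)+\sum_{k\ne0}|\hat\xi(k)|^2\int h(\mathbf y)\,M\!\left(\frac{r+|\mathbf y|}{|k|}\right)d\mathbf y.$$
Dividing by $(2r)^d$, and letting $r\to\infty$ and then $\eta\to0$, gives
$$A\le\frac8{\pi^2}\sum_{k\ge1\text{ odd}}k^{-2-d}\le\frac{7\zeta(3)}{\pi^2}.$$
Finally, $B\ge\|f_1\|_2^2=1$. ∎

### 3.3 Finitely many biases

The bases in [3] and [14] use only two biases. For square waves with all integer weights, no finite number is enough. The proof adapts Bohr's inequality (see [7]).

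**Proposition 3.3** *If the numbers $b_j$ take finitely many values, then $\{\xi(jt+b_j);\ j\in\mathcal N_+\}$ satisfies no Bessel inequality.*

**Proof.** Suppose that there are $q$ values and that the Bessel bound is $B$. Fix $P\ge3$ and put $s=\sum_{p\le P}|\hat\xi(p)|$. For a completely multiplicative unimodular function $\chi$, let
$$F_b(\chi)=\sum_k\hat\xi(k)e(kb)\chi(k),$$
where $k$ runs over the positive integers with no prime factor above $P$. The series converges absolutely. Take $\chi(p)=z\theta_p$, where $|z|=|\theta_p|=1$ and $\theta_p\hat\xi(p)e(pb)\ge0$. The coefficient of $z$ in $F_b$ is then $s$. So for each $b$, some $\chi$ satisfies $|F_b(\chi)|\ge s$.

Let $D$ be the set of positive divisors of $(\prod_{p\le P}p)^L$. Some value $b$ occurs for at least a fraction $1/q$ of the indices in $D$. With the corresponding $\chi$, set $g=\sum_{m\in D}\overline{\chi(m)}e(mt)$. Then
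$$\langle\xi(jt+b),g\rangle=\chi(j)\sum_{k:\,kj\in D}\hat\xi(k)e(kb)\chi(k).$$
As $L\to\infty$, this has modulus at least $s/2$ for all but a vanishing fraction of $j\in D$. Since $\|g\|_2^2=\operatorname{card}D$, we get $B\ge s^2/(4q)$. But $s\to\infty$ as $P\to\infty$. ∎

## 4 Selection of well-conditioned square matrices

### 4.1 Indefinite forms

Theorem 2.2 (i) extends to indefinite forms by a shift. For the use of interlacing with principal submatrices of Hermitian matrices, see Ravichandran [13].

**Lemma 4.1** *Let $U$ have $n$ independent, finitely supported random columns. Let $Q$ be a fixed Hermitian matrix and $G=U^*QU-\varepsilon\,\mathrm{Id}$. If every principal minor of $G$ has positive expectation, then $G$ is positive definite with positive probability.*

**Proof.** Consider all pairs $(i,u)$ such that $u$ is a possible value of column $i$. The products $u^*Qu'$ form a Hermitian matrix indexed by these pairs. For large $c>0$, adding $(c-\varepsilon)\mathrm{Id}$ turns it into the Gram matrix of some vectors $y_{i,u}$.

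Let $y_i$ be the vector corresponding to the actual value of column $i$. The $y_i$ are independent and have Gram matrix $G+c\,\mathrm{Id}$. Up to a power of $x$, the expected characteristic polynomial of $\sum y_iy_i^*$ is
$$\sum_{I\subseteq\{1,\dots,n\}}(-1)^{|I|}(x-c)^{n-|I|}\,\mathbb E\det G_I.$$
For $x\le c$, all nonzero terms have the same sign, and the term with $|I|=n$ is nonzero. So all $n$ roots exceed $c$. Apply Theorem 2.2 (i) with $k=n$. ∎

### 4.2 Diagonal dominance in mean square

The next theorem uses the expansion of expected determinants into matchings (Godsil and Gutman [6]) and a recursion in the manner of Heilmann and Lieb [8]. Here some edges have negative weights.

**Theorem 4.2** *For $q\in\mathcal N_+$ and $0\le\theta<1$, set $\varepsilon=(1-\theta)^3/(24q)$. Let $T$ be a random $qN\times qN$ matrix whose rows and columns are divided into $N$ groups of size $q$. Let $R$ be a random matrix with $qN$ columns. Assume the following.*

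1. *The columns of $U=\binom TR$ are independent and finitely supported, and columns in one group have the same distribution.*
2. *For each column $u$ of $U$, the matrix $\mathbb E\,uu^*$ is diagonal.*
3. *All entries in the diagonal blocks of $(\mathbb E|T_{ri}|^2)$ equal 1. The remaining entries have row and column sums at most $\theta$.*
4. *The matrix $(\mathbb E|R_{ri}|^2)$ has row and column sums at most $\varepsilon$.*

*Then, with positive probability, $\|Tx\|^2\ge\|Rx\|^2+\varepsilon\|x\|^2$ for all $x$.*

**Proof.** For a column $u$ in group $j$, put $w_{jr}=\mathbb E|u_r|^2$ if $r$ is a row of $T$, and $w_{jr}=-\mathbb E|u_r|^2$ if $r$ is a row of $R$.

Take a set $J$ of rows of $U$ and a set of columns containing $I_j$ columns from each group $j$. Let $F(I,J)$ be the sum, over all partial matchings between these sets, of the product of the weights of the matched pairs, with a factor $-\varepsilon$ for every unmatched column. In particular, $F(0,J)=1$.

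By assumptions 1 and 2, the expected squared modulus of a minor of $U$ is the permanent of the corresponding second moments. By the Cauchy–Binet formula, the expected principal minors of $T^*T-R^*R-\varepsilon\,\mathrm{Id}$ are therefore the numbers $F(I,J)$ with $J$ containing all rows. By Lemma 4.1, it suffices to show that these are positive.

Write $I\pm j$ for the result of changing $I_j$ by $\pm1$, and $J-r$ for $J\setminus\{r\}$. Sorting the matchings by the partner of a row $r\in J$, or of an added column, gives
$$F(I,J)=F(I,J-r)+\sum_{l:\,I_l>0}I_l\,w_{lr}F(I-l,J-r),\tag{4.1}$$
$$F(I+j,J)=-\varepsilon F(I,J)+\sum_{r\in J}w_{jr}F(I,J-r).\tag{4.2}$$
Set $\kappa=2/(1-\theta)$, $\gamma=1-1/(q\kappa)$ and $\delta=3\varepsilon$. Then
$$1+\theta\kappa=\kappa-1,\qquad 1-\delta\kappa^2=\gamma,\qquad s\kappa-1\le\gamma s\kappa\quad(1\le s\le q).$$

Let $J_j$ be the number of rows of $T$ from group $j$ that lie in $J$. Call $(I,J)$ *admissible* if $I_j\le J_j$ for all $j$. We prove by induction on $\operatorname{card}J$ that every admissible pair satisfies $F(I,J)>0$ and the following inequalities:

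(a) $F(I,J)\ge\gamma I_jF(I-j,J-r)$, if $I_j\ge1$ and $r\in J$ is a row of $T$ in group $j$;

(b) $F(I-j,J)\le\kappa F(I,J)$, if $I_j\ge1$;

(c) $F(I,J-r)\le2F(I,J)$, if $r\in J$ is a row of $R$;

(d) $F(I+j,J)\ge-\delta\gamma\kappa(I_j+1)F(I,J)$, if $I_j<q$.

If $J$ is empty, then $I=0$ and only (d) needs checking. It holds because $\gamma\kappa\ge1$. Now assume all the assertions for smaller row sets.

*Proof of (a).* Put $I'=I-j$, $J'=J-r$ and $F'=F(I',J')>0$. By (d), $F(I,J')\ge-\delta\kappa I_jF'$. For $l\ne j$ with $I_l\ge1$, (d) and (b) give
$$F(I-l,J')\ge-\delta\kappa I_jF(I'-l,J')\ge-\delta\kappa^2I_jF'.$$
Since $w_{jr}=1$ and $\sum_{l\ne j}I_lw_{lr}\le\theta$, equation (4.1) yields
$$F(I,J)\ge I_j\big(1-\delta\kappa(1+\theta\kappa)\big)F'\ge\gamma I_jF'.$$
If $I\ne0$, admissibility provides such $j$ and $r$, so positivity follows as well.

*Proof of (b).* With the same notation, apply (4.1) to $(I',J)$ and (b) to $(I',J')$:
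$$F(I',J)\le\big(1+(I_j-1)\kappa+\theta\kappa\big)F'=(I_j\kappa-1)F'\le\gamma\kappa I_jF'.$$
By (a), this is at most $\kappa F(I,J)$.

*Proof of (c).* Equation (4.1), assumption 4 and (b) give $F(I,J)\ge(1-\varepsilon\kappa)F(I,J-r)$, and $\varepsilon\kappa\le\frac12$.

*Proof of (d).* In (4.2), the first term and the rows of $R$ together contribute at least $-\delta F(I,J)$, by (c). Let $r\in J$ be a row of $T$ in group $l$. If $I_l<J_l$, then $(I,J-r)$ is admissible and the contribution of $r$ is nonnegative. Otherwise $I_l=J_l\ge1$, and (d) for $(I-l,J-r)$, followed by (a), gives
$$F(I,J-r)\ge-\delta\gamma\kappa I_lF(I-l,J-r)\ge-\delta\kappa F(I,J).$$
At most $I_j$ rows of this second kind belong to group $j$, and the others have total weight at most $\theta$. Hence
$$F(I+j,J)\ge-\delta(1+I_j\kappa+\theta\kappa)F(I,J)=-\delta\big((I_j+1)\kappa-1\big)F(I,J),$$
which implies (d). ∎

## 5 Riesz bases of perceptrons

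### 5.1 Activations with a dominant fundamental harmonic

We apply Theorem 4.2 with the low harmonics in $T$ and the high harmonics in $R$. Its single inequality then gives both Riesz bounds.

**Theorem 5.1** *Let $\psi\in\mathcal L_2^0$ and $\hat\psi(1)\ne0$.*

*(i) If $\rho(\psi)^2<\frac12$, there are biases $b_j,b_j'$ such that $\{\psi(jt+b_j),\ \psi(jt+b_j');\ j\in\mathcal N_+\}$ is a Riesz basis of $\mathcal L_2^0$.*

*(ii) If $\hat\psi(k)=0$ for all even $k$ and $\rho(\psi)^2<1$, the same holds with $b_j'=b_j+\frac14$.*

*In both cases, $\mathcal L_2([0,1]^d)$ has a Riesz basis consisting of the constant $1$ and two $\psi$-perceptrons for each pair $\pm\mathbf v$ of nonzero integer weights. Its bounds do not depend on $d$.*

**Proof.** Normalize $|\hat\psi(1)|=1$. We first describe an infinite matrix $S$.

In case (i), let $q=2$. The columns in group $j$ are the Fourier coefficients of $\psi(jt+b_j)$ and $\psi(jt+b_j')$. The rows in group $m$ are the frequencies $\pm m$.

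In case (ii), let $q=1$ and put
$$u(t)=\tfrac12\big(\psi(t)-i\psi(t+\tfrac14)\big)=\sum_{k\equiv1\ (\mathrm{mod}\ 4)}\hat\psi(k)e(kt).$$
Let $\Lambda$ consist of the integers $2^sn$ with $s\ge0$, $n\in\mathcal Z$ and $n\equiv1\pmod4$. This set is closed under multiplication and contains exactly one of $\pm m$ for each $m\in\mathcal N_+$. That frequency is row $m$. Column $j$ represents $u(jt+b_j)$ if $j\in\Lambda$, and its complex conjugate otherwise. Every column has spectrum in $\Lambda$.

If these columns form a Riesz basis of the functions with spectrum in $\Lambda$, their conjugates form one for $-\Lambda$. Taking real and imaginary parts then proves (ii). So in both cases it suffices to make $S$ bounded and invertible.

An entry in row group $m$ and column group $j$ vanishes unless $m=kj$ with $k\in\mathcal N_+$, and then it has modulus $|\hat\psi(k)|$. In particular, $S$ is block lower triangular. The nonzero entries of a column are constant multiples of distinct characters $e(\pm kb)$ of its bias $b$.

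Put $\theta=q\rho(\psi)^2<1$, take $\varepsilon$ from Theorem 4.2, and choose $K\ge1$ with
$$4q\sum_{k>K}|\hat\psi(k)|^2\le\varepsilon.$$
Let $S_N$ be the section of $S$ formed by the first $N$ groups of rows and columns. Write $S_N=T+\frac12R$, where $T$ retains the entries with $k\le K$. Choose the biases of the columns independently and uniformly among the multiples of $1/(2N+1)$ in $[0,1)$. All assumptions of Theorem 4.2 then hold. Hence for some choice of biases and all $x$,
$$\frac{\sqrt\varepsilon}2\|x\|\le\frac12\|Tx\|\le\|S_Nx\|\le\frac32\|Tx\|\le\frac32\sqrt q\sum_{|k|\le K}|\hat\psi(k)|\,\|x\|.$$
So $\|S_N\|$ and $\|S_N^{-1}\|$ have bounds independent of $N$.

By triangularity, $S_n$ and $S_n^{-1}$ are sections of $S_N$ and $S_N^{-1}$ for $n\le N$, and they obey the same bounds. Choose a subsequence of $N$ along which every bias converges modulo 1. For the limiting biases, all sections of $S$ and of its formal triangular inverse obey these bounds. Both matrices therefore define bounded operators, and these are mutually inverse.

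The last assertion follows from Proposition 2.1. ∎

The constant in part (ii) is optimal for biases a quarter period apart.

**Proposition 5.2** *For $\psi(t)=\cos2\pi t+\cos6\pi t$, which has $\rho(\psi)=1$, no system $\{\psi(jt+b_j),\ \psi(jt+b_j+\frac14);\ j\in\mathcal N_+\}$ is a Riesz sequence.*

**Proof.** Column $3^s$ of the matrix in case (ii) has two nonzero entries of modulus $|\hat\psi(1)|$, in rows $3^s$ and $3^{s+1}$. With suitable unimodular coefficients, the sum of $n$ consecutive such columns telescopes. Its norm stays bounded, while the coefficient vector has norm $\sqrt n$. ∎

For the Haar function, the inequality $\pi^2<10$ permits a shorter argument with numerical bounds.

**Corollary 5.3** *For every $d$, the space $\mathcal L_2([0,1]^d)$ has a Riesz basis of square waves with bounds $A=8\cdot10^{-4}$ and $B=3.2$. It consists of the constant $1$ and two waves for each pair $\pm\mathbf v$ of nonzero integer weights.*

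**Proof.** In case (ii), $S_N$ is a diagonal unitary matrix plus an off-diagonal part. Theorem 2.2 (ii) applies to the columns of the latter with $\sigma=\tau=\rho(\xi)$. For some biases, its norm is therefore at most $2\rho(\xi)=\sqrt{\pi^2/2-4}<0.967$. Pass to the limit as above. Undoing the normalization gives the bounds $\frac8{\pi^2}(1\mp0.967)^2$ for the real system. Now apply Proposition 2.1. ∎

### 5.2 Generic activations

When the number of perceptrons may vary with the weight, the fundamental harmonic need not dominate.

**Theorem 5.4** *Every trigonometric polynomial $\psi_0\in\mathcal L_2^0$ with $\hat\psi_0(1)\ne0$ has an $\mathcal L_2^0$-neighbourhood all of whose elements generate a basis. Thus the activations that generate a basis contain an open dense subset of $\mathcal L_2^0$.*

**Proof.** Let $\Sigma=\{k\ge1;\ \hat\psi_0(k)\ne0\}$ and $V_m=\operatorname{span}\{\cos2\pi mt,\sin2\pi mt\}$. Each set $j\Sigma$ meets fewer than $(\operatorname{card}\Sigma)^2$ other sets $j'\Sigma$. So $\mathcal N_+$ can be coloured with finitely many ordered colours in such a way that the sets $j\Sigma$ of one colour are disjoint.

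Assign each $m\in\mathcal N_+$ to the unique $j$ of least colour for which $m\in j\Sigma$. Such a $j$ exists because $1\in\Sigma$. Let $\Sigma_j$ consist of those $k\in\Sigma$ for which $kj$ is assigned to $j$.

The translates of $\psi_0$ span $\bigoplus_{k\in\Sigma}V_k$. For every $\Sigma'\subseteq\Sigma$, fix $2\operatorname{card}\Sigma'$ translates whose projections form a basis of $\bigoplus_{k\in\Sigma'}V_k$. With the weight $j$, use the biases fixed for $\Sigma_j$. This gives a family $\psi_0(j_\iota t+b_\iota)$ in which each weight occurs at most $q=2\operatorname{card}\Sigma$ times.

The synthesis operator of this family is bounded. It is block triangular with respect to the finitely many colours. Each diagonal block is an orthogonal sum of invertible matrices taken from a finite list. Hence the operator is invertible.

Changing each bias by at most $\eta$ changes this operator by at most $2\pi\eta\sqrt q\sum_k|k\hat\psi_0(k)|$. Fix $\eta\in(0,1)$ so small that all the resulting operators have inverses bounded by one constant $C$.

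Now let $\psi=\psi_0+\varphi$, and choose $\beta_\iota$ independently and uniformly in $[b_\iota,b_\iota+\eta]$. For every $g$,
$$\sum_\iota\mathbb E|\langle\varphi(j_\iota t+\beta_\iota),g\rangle|^2\le\frac q\eta\sum_{j\ge1}\sum_{k\ne0}|\hat\varphi(k)|^2|\hat g(kj)|^2\le\frac q\eta\|\varphi\|_2^2\|g\|_2^2.$$
Restrict to finitely many indices and frequencies. By Carathéodory's theorem, the laws of the $\beta_\iota$ can be replaced by finitely supported laws on the same intervals without changing the second moments of the columns. Apply Theorem 2.2 (ii), and pass to a subsequence along which all biases converge. We obtain $\beta_\iota\in[b_\iota,b_\iota+\eta]$ for which the synthesis operator of $\varphi(j_\iota t+\beta_\iota)$ has norm at most $(1+\sqrt{q/\eta})\|\varphi\|_2$. When this is below $1/C$, the functions $\psi(j_\iota t+\beta_\iota)$ form a Riesz basis. ∎

By Proposition 2.1, these bases also lift to every dimension with bounds independent of $d$.

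### 5.3 Kolmogorov widths of scaled perceptrons

Let $\{f_\iota\}$ be a basis of $\mathcal L_2([0,1]^d)$ from Theorem 5.1, with bounds $A,B$. Let $\{e_\iota\}$ be the real orthonormal trigonometric system, indexed by the same weights. The isomorphism $e_\iota\mapsto f_\iota$ gives, for every bounded family of scalars $\lambda_\iota$,
$$\sqrt A\;d_n(\{\lambda_\iota e_\iota\})\le d_n(\{\lambda_\iota f_\iota\})\le\sqrt B\;d_n(\{\lambda_\iota e_\iota\}).$$
Thus every width estimate for scaled trigonometric waves transfers to these perceptrons, with constants independent of $n$ and $d$.

For the scaling considered in [9], let $\Xi_d$ consist of the waves from Corollary 5.3 with $\mathbf v\in\mathcal N_+^d$, each divided by $4\sum_iv_i$. Such a wave has at most $2\sum_iv_i$ jumps of size 2. Hence $\Xi_d$ lies in the convex balanced hull of the characteristic functions of half-spaces.

**Corollary 5.5** *For all positive integers $n$ and $d$,*
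$$\frac1{6d\,\lceil(4n)^{1/d}\rceil}\le d_n(\Xi_d)\le\frac{\mathrm e}{4d\,(n/2)^{1/d}}.$$

**Proof.** Put $r=\lceil(4n)^{1/d}\rceil$. There are at least $8n$ waves with $\mathbf v\in\{1,\dots,r\}^d$. By the Bessel inequality, the squared norms of their projections onto an $n$-dimensional subspace sum to at most $3.2n$. One wave is therefore at distance at least $\sqrt{0.6}$ from the subspace, and its scalar is at least $1/(4dr)$.

For the upper bound, put $s=d(n/2)^{1/d}/\mathrm e$. At most $2(\mathrm es/d)^d=n$ members of $\Xi_d$ have $\sum_iv_i\le s$. Take their span. Every other member has norm at most $1/(4s)$. ∎

## 6 Discussion

We have found the limits of the square-wave construction in [9] and a way around them. Dyadic weights are optimal for orthogonality in one variable among integer weights, while in several variables a positive proportion of all integer weights can be used. An orthogonal basis is impossible in every dimension, even with real weights. Once orthogonality is relaxed to bounded conditioning, square waves form a complete system and the exponential loss disappears.

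Corollary 5.5 describes what these scaled waves achieve. It does not improve the known width of the set of all half-spaces, for which Siegel and Xu [15] obtained the order $n^{-1/(2d)}$ in fixed dimension.

Our biases are not explicit. The infimum of $B/A$ over square-wave bases lies between $1.17$ and $4000$. We have not determined the optimal constant in Theorem 5.1 (i). Finally, with integer weights the condition $\hat\psi(1)\ne0$ is necessary for generating a basis. Theorem 5.4 shows that it is sufficient outside a nowhere dense set, and we leave open whether it is always sufficient.

## Bibliography

[1] Aistleitner, C., Berkes, I., Seip, K.: GCD sums from Poisson integrals and systems of dilated functions. *J. Eur. Math. Soc.* 17, pp. 1517–1546, 2015.

[2] Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. on Information Theory* 39, pp. 930–945, 1993.

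[3] Daubechies, I., DeVore, R., Foucart, S., Hanin, B., Petrova, G.: Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation* 55, pp. 127–172, 2022.

[4] Freeman, D., Speegle, D.: The discretization problem for continuous frames. *Advances in Mathematics* 345, pp. 784–813, 2019.

[5] Gál, I.S.: A theorem concerning Diophantine approximations. *Nieuw Arch. Wiskunde* 23, pp. 13–38, 1949.

[6] Godsil, C.D., Gutman, I.: On the matching polynomial of a graph. *Algebraic Methods in Graph Theory*, vol. I, pp. 241–249. North-Holland, 1981.

[7] Hedenmalm, H., Lindqvist, P., Seip, K.: A Hilbert space of Dirichlet series and systems of dilated functions in $L^2(0,1)$. *Duke Math. J.* 86, pp. 1–37, 1997.

[8] Heilmann, O.J., Lieb, E.H.: Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, pp. 190–232, 1972.

[9] Kůrková, V., Sanguineti, M.: Dimension-independent approximation by neural networks and its comparison with linear approximation. Technical report 789, Institute of Computer Science, Academy of Sciences of the Czech Republic, 1999.

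[10] Landau, H.J.: Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, pp. 37–52, 1967.

[11] Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Math.* 182, pp. 327–350, 2015.

[12] Marcus, A.W., Spielman, D.A., Srivastava, N.: Ramanujan graphs and the solution of the Kadison–Singer problem. *Proc. International Congress of Mathematicians*, vol. III, Seoul, 2014.

[13] Ravichandran, M.: Principal submatrices, restricted invertibility, and a quantitative Gauss–Lucas theorem. *International Mathematics Research Notices*, 2020.

[14] Schneider, C., Vybíral, J.: A multivariate Riesz basis of ReLU neural networks. *Applied and Computational Harmonic Analysis* 68, 101605, 2024.

[15] Siegel, J.W., Xu, J.: Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* 24, pp. 481–537, 2024.

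[16] Wintner, A.: Diophantine approximations and Hilbert's space. *Amer. J. Math.* 66, pp. 564–578, 1944.
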